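\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title[Generic regularity for Hahn variational problems]{Generic regularity for nonconvex higher-order Hahn quantum variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 39A13, 49N60; Secondary 49J21, 28A80}

\keywords{Hahn's calculus, nonconvex Lagrangians, regularity of minimizers, calibrations}

\begin{abstract}
We study Hahn variational problems of any order $r$ whose Lagrangian is real analytic, satisfies growth conditions of Tonelli--Morrey type, and has at most $m$ wells, all nondegenerate. When the fixed point of Hahn's operator is an end-point, minimizers are analytic there for an open dense set of boundary data, unless the Lagrangian is calibrated along several wells and $mq^{r(r+1)/2}\ge1$. The constant $1$ is optimal for every $r$. For $1-q<1/(4r^2)$, such a calibration does destroy generic regularity on short intervals. When the fixed point is interior, and under one more growth condition, $m^2q<1$ gives regularity for almost all data.
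\end{abstract}

\maketitle

\section{Introduction}

Materials with several preferred states are modelled by energies that are not convex in the highest derivative. In the classical calculus of variations such an energy may have no minimizer, because minimizing sequences oscillate faster and faster between its wells. Regularity theory is therefore usually built on convexity. Even then singular minimizers occur \cite{BM}; for problems of higher order see \cite{CV}.

In Hahn's quantum calculus \cite{AHA,Hahn} the derivative is replaced by a difference quotient $D_{q,\omega}$ along the contraction $\sigma(t)=qt+\omega$. Following the $q$-variational calculus of Bangerezako \cite{Bang}, Malinowska and Torres \cite{MT} obtained the Euler--Lagrange equation in this setting. Brito da Cruz, Martins and Torres \cite{BMT} treated derivatives of any order $r$, and further optimality conditions are found in \cite{MM,book}. This theory assumes in advance that the highest derivative is continuous at the fixed point $\omega_0$ of $\sigma$. The paper \cite{BMT} closes with a double-well example and asks for conditions on the data that guarantee, a priori, a regular minimizer.

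A Hahn functional sees only the orbits of the end-points under $\sigma$, which accumulate at $\omega_0$ and nowhere else. So the question concerns the behaviour of a minimizer at $\omega_0$. As a model, consider a beam with several preferred curvatures under a load $f$. For $r=2$ its energy is
\begin{equation}\label{eq:beam}
\int_a^b\Bigl[W\bigl(D_{q,\omega}^r[y](t)\bigr)-f(t)\,y(\sigma^r(t))\Bigr]d_{q,\omega}t ,
\end{equation}
where $W$ is not convex. Minimizers exist on the orbits, but $D^r_{q,\omega}[y]$ may jump between the wells of $W$ infinitely often. We shall see that this happens for some boundary data even in the simplest cases. One should thus ask when it is exceptional.

We answer this for real analytic Lagrangians that satisfy the growth conditions (H2) below and have at most $m$ wells, all nondegenerate. Suppose that $\omega_0$ is an end-point, as in the example of \cite{BMT}. Our main result (Theorem~\ref{thm:main}) says that, for an open dense set of boundary data, every minimizer is analytic at $\omega_0$, unless two things happen together. The first is an exact identity: after subtraction of a total $q,\omega$-derivative, the Lagrangian is locally nonnegative and vanishes on $\nu\ge2$ analytic sheets. We call this a calibration. The second is the inequality $\nu q^{r(r+1)/2}\ge1$. In particular,
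\begin{equation}\label{eq:crit}
m\,q^{r(r+1)/2}<1
\end{equation}
is an a priori condition for generic regularity. For no $r$ can the right-hand side be increased. When $1-q<1/(4r^2)$, the absence of calibrations with several sheets is necessary and sufficient for generic regularity on all short intervals (Corollary~\ref{cor:iff}). Calibrations are rare: for every $q$, all but countably many multiples of a nonzero analytic load make the problem generically regular (Theorem~\ref{thm:load}). If $\omega_0$ is an interior point, \eqref{eq:crit} is no longer sufficient. In that case we prove, under one more growth condition, that $m^2q<1$ gives regularity for almost all data (Theorem~\ref{thm:int}).

We know of no earlier regularity theorem for nonconvex Hahn problems. Several of our tools are known. Calibrations go back to Carath\'eodory \cite{Car}, and the identification of multipliers with gradients of the value function is standard \cite{CS}. For \eqref{eq:beam} with $f=0$, the data joined by moving between wells form a self-affine set. The volume count and the greedy rule that we use for such sets are taken from \cite{DJK,Gun,HS}. The new step is the induction in \S\ref{sub:main}. It shows that oscillation for an open set of data forces the value function, which a priori is only Lipschitz, to be analytic in the data at $\omega_0$, one coordinate after another.

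Section~\ref{sec:pre} recalls Hahn's calculus and introduces the coordinates used in the proofs. Section~\ref{sec:mr} contains the results. We treat existence in \S\ref{sub:ex}, calibrations in \S\ref{sub:cal}, the main theorem in \S\ref{sub:main} and its converse in \S\ref{sub:conv}. Loads are considered in \S\ref{sub:load} and an interior fixed point in \S\ref{sub:int}. We return to the beam in \S\ref{sub:example}.

\section{Preliminaries}
\label{sec:pre}

Fix $q\in(0,1)$ and $\omega\ge0$. Put $\sigma(t)=qt+\omega$, $\omega_0=\omega/(1-q)$ and $y^{\sigma^k}=y\circ\sigma^k$. Hahn's operator, which we abbreviate to $D$, is
\[
D[y](t)=\frac{y(\sigma(t))-y(t)}{\sigma(t)-t}\quad(t\ne\omega_0),\qquad D[y](\omega_0)=y'(\omega_0).
\]
For $a\le\omega_0\le b$ and $a<b$, the associated integral is
\[
\int_a^b f\,d_{q,\omega}t=(1-q)\sum_{k\ge0}q^k\Bigl[(b-\omega_0)f(\sigma^k(b))+(\omega_0-a)f(\sigma^k(a))\Bigr].
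\]
The \emph{lattice} $[a,b]_{q,\omega}$ consists of $\omega_0$ and the points $\sigma^k(a)$, $\sigma^k(b)$, $k\ge0$. As in \cite{BMT}, $\mathcal{Y}^r$ is the space of functions $y$ on an interval containing $[a,b]$ such that $D^i[y]$, $0\le i\le r$, are bounded on $[a,b]$ and continuous at $\omega_0$. It contains all $C^\infty$ functions.

After a translation we may assume that $\omega_0=0$ and $\sigma(t)=qt$, and we do so in all proofs. The reflection $t\mapsto-t$ multiplies $D^i[y]$ by $(-1)^i$. It reduces the case $b=\omega_0$ to the case $a=\omega_0$.

We write $x=(x^{(1)},\dots,x^{(r)})\in\R^r$ and $\partial_j=\partial/\partial x^{(j)}$, and we set
\[
\gamma(t)=(t,t^2,\dots,t^r),\qquad \Delta=q^{r(r+1)/2}.
\]
Let $[n]_q!=\prod_{i=1}^n(1-q^i)/(1-q)$. Define polynomials $Y_x(s)=\sum_{j=1}^r\kappa_jx^{(j)}s^{r-j}$, the constants $\kappa_j$ being fixed by
\begin{equation}\label{eq:Y}
Y_{\gamma(t)}(s)=-\frac{(1-q)t}{[r-1]_q!}\prod_{i=1}^{r-1}(s-q^it).
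\end{equation}
No $\kappa_j$ vanishes, so each polynomial of degree less than $r$ is $Y_x$ for exactly one $x$.

\begin{lemma}\label{lem:coord}
Let $t_k=q^kt_0$ with $t_0\ne0$, and let $y$ be a function on $\{t_k\}$. Define $x_k$ by requiring that $Y_{x_k}=y$ at $t_k,\dots,t_{k+r-1}$, and put $v_k=D^r[y](t_k)$. Then $D^i[y](t_k)=D^i[Y_{x_k}](t_k)$ for $i<r$, and
\begin{equation}\label{eq:state}
x_{k+1}=x_k+v_k\gamma(t_k).
\end{equation}
Moreover, there is a polynomial matrix $Z(t)$, depending only on $q$ and $r$, with
\[
\bigl(y^{\sigma^r},D[y^{\sigma^{r-1}}],\dots,D^{r-1}[y^\sigma]\bigr)(t_k)=Z(t_k)x_{k+1}.
\]
\end{lemma}

\begin{proof}
For $i<r$, the number $D^i[y](t_k)$ involves $y$ only at $t_k,\dots,t_{k+r-1}$. Likewise $D^i[y^{\sigma^{r-i}}](t_k)$ involves $y$ only at $t_{k+1},\dots,t_{k+r}$. This gives the first and last assertions. The polynomial $Y_{x_{k+1}}-Y_{x_k}$ vanishes at $t_{k+1},\dots,t_{k+r-1}$, and its $(r-1)$th $D$-derivative is
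\[
D^{r-1}[y](t_{k+1})-D^{r-1}[y](t_k)=-(1-q)t_kv_k .
\]
Since $D^{r-1}[s^{r-1}]=[r-1]_q!$, it equals $v_kY_{\gamma(t_k)}$.
\end{proof}

\begin{lemma}\label{lem:an}
Let $G(t,z)$ be real analytic near $(0,z_\infty)$. There is a function $z(t)$, real analytic near $0$, with the following property. If $t_k=q^kt_0$, $z_k\to z_\infty$ and $z_{k+1}=z_k+t_kG(t_k,z_k)$ for large $k$, then $z_k=z(t_k)$ for large $k$.
\end{lemma}

\begin{proof}
On a small complex disc, the map sending $z$ to $z_\infty-\sum_{i\ge0}q^it\,G(q^it,z(q^it))$ is a contraction of a ball of bounded holomorphic functions. Let $z(t)$ be its fixed point. For large $N$, both $(z_k)_{k\ge N}$ and $(z(t_k))_{k\ge N}$ are fixed by the corresponding contraction on sequences, so they agree.
\end{proof}

\section{Main Results}
\label{sec:mr}

Let $\omega_0\in[a,b]$. The problem of \cite{BMT} is
\begin{equation}\label{P}\tag{P}
\begin{gathered}
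\mathcal{L}[y]=\int_a^bL\bigl(t,y^{\sigma^r}(t),D[y^{\sigma^{r-1}}](t),\dots,D^r[y](t)\bigr)\,d_{q,\omega}t\longrightarrow\min,\\
y\in\mathcal{Y}^r,\qquad D^i[y](a)=\alpha_i,\quad D^i[y](b)=\beta_i\quad(0\le i<r).
\end{gathered}
\end{equation}
We write $L=L(t,u,v)$ with $u=(u_0,\dots,u_{r-1})$, and assume the following throughout.
\begin{enumerate}
\item[(H1)] $L$ is real analytic on a neighbourhood of $[a,b]\times\R^{r+1}$.
\item[(H2)] $L\ge\theta(|v|)-C|u|$, where $\theta$ is bounded below and $\theta(s)/s\to\infty$ as $s\to\infty$. Further, $|L_v|\to\infty$ as $|v|\to\infty$, uniformly in $(t,u)$, and $|L_u|\le C_R(1+|L|)$ for $|u|\le R$.
\item[(H3)] For every $u$ and every $\lambda\in\R$, the function $v\mapsto L(\omega_0,u,v)-\lambda v$ has at most $m$ global minimum points, called \emph{wells}, and $L_{vv}>0$ at each of them.
\end{enumerate}

\begin{definition}
A function $y$ on the lattice is \emph{admissible} if $\int_a^b|D^r[y]|\,d_{q,\omega}t<\infty$, the functions $D^i[y]$ with $i<r$ extend continuously to $\omega_0$, and the boundary conditions hold. A \emph{minimizer} is a global minimizer of $\mathcal{L}$ among admissible functions. It is \emph{regular} if it coincides with a real analytic function at all lattice points near $\omega_0$.
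\end{definition}

Every competitor in \eqref{P} restricts to an admissible function. A regular minimizer extends to a $C^\infty$ function, and this extension solves \eqref{P}.

\begin{definition}
We say that $L$ is \emph{generically regular} on $[a,b]$ if there is an open dense set of data $(\alpha,\beta)\in\R^{2r}$ for which minimizers exist and are all regular.
\end{definition}

In \S\S\ref{sub:ex}--\ref{sub:load} we assume that $a=\omega_0=0$, and we put $t_k=q^kb$ and $\ell(t,x,v)=L(t,Z(t)x,v)$. By Lemma~\ref{lem:coord}, an admissible function is described by an initial state $x_0$ and a \emph{control} $\bv=(v_k)$ with $\|\bv\|:=\sum t_k|v_k|<\infty$. The states \eqref{eq:state} have a limit $x_\infty$. The boundary conditions become $x_0=\xi$ and $x_\infty=\zeta$, where $\beta\mapsto\xi$ and $\alpha\mapsto\zeta$ are linear isomorphisms. Up to the factor $1-q$, the functional is
\[
\J(\xi,\bv)=\sum_{k\ge0}t_k\,\ell[k],
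\]
where $[k]$ denotes evaluation at $(t_k,x_{k+1},v_k)$. Let $V(\xi,\zeta)$ be its infimum, and let $\W(x,\lambda)$ be the set of global minimum points of $\ell(0,x,v)-\lambda v$.

\subsection{Existence and first properties of minimizers}
\label{sub:ex}

\begin{lemma}\label{lem:basic}
Minimizers exist for all data, $V$ is locally Lipschitz, and the following hold.
\begin{enumerate}
\item The controls of minimizers are bounded, uniformly for bounded data.
\item Each minimizer has unique multipliers $p_k\to p_\infty$ in $\R^r$ with
\begin{equation}\label{eq:EL}
t_k\ell_v[k]=p_k\cdot\gamma(t_k),\qquad p_{k+1}=p_k+t_k\ell_x[k].
\end{equation}
They satisfy
\begin{equation}\label{eq:super}
V(\xi+h,\zeta+h')\le V(\xi,\zeta)-p_0\cdot h+p_\infty\cdot h'+O(|h|^2+|h'|^2).
\end{equation}
\item If a sequence of data converges, any corresponding minimizers have a subsequence that converges termwise, together with $p_0$ and $p_\infty$, to a minimizer for the limit data.
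\item Every limit point of the control of a minimizer lies in $\W(\zeta,p_\infty^{(1)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|x_k|\le|\xi|+C\|\bv\|$, hypothesis (H2) gives
\begin{equation}\label{eq:coer}
\J(\xi,\bv)\ge\sum_k t_k\theta(|v_k|)-Cb\,(1+|\xi|+\|\bv\|).
\end{equation}
Thus bounds on $|\xi|$ and $\J$ give bounds on $\|\bv\|$, on the states and on $\sum t_k|\ell[k]|$. They also make the series $\sum t_k|v_k|$ converge uniformly. The vectors $\gamma(t_0),\dots,\gamma(t_{r-1})$ form a basis. Hence any displacement of $x_\infty$ is produced by a change of $v_0,\dots,v_{r-1}$ that is linear in the displacement. We call such a change a \emph{correction}. In particular $V$ is locally bounded above. A diagonal argument and Fatou's lemma now give a minimizer.

By (H2) and Gronwall's inequality,
\[
|\ell(t,x',v)-\ell(t,x,v)|\le C(1+|\ell(t,x,v)|)\,|x'-x|
\]
for bounded $x$ and $x'$. So a bounded correction, or a bounded change of $\xi$, changes the cost of a minimizer by at most a constant times its size. Hence $V$ is locally Lipschitz. Next replace one value $v_n$, $n\ge r$, by $0$, and restore $x_\infty$ by a correction. All states move by $O(t_n|v_n|)$, so minimality gives $t_n\ell[n]\le Ct_n(1+|v_n|)$. By superlinearity, (1) follows.

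On bounded controls $\J$ is a $C^2$ function. Lagrange's rule gives a vector $p_\infty$ such that all partial derivatives of $\J-p_\infty\cdot x_\infty$ with respect to the $v_k$ vanish at the minimizer. With $p_k=p_\infty-\sum_{i\ge k}t_i\ell_x[i]$, this is \eqref{eq:EL}. The equations with $k<r$ determine $p_0$. The $\xi$-gradient of $\J-p_\infty\cdot x_\infty$ is $-p_0$, so a correction yields \eqref{eq:super}. Statement (3) follows from (1), dominated convergence and the continuity of $V$.

Finally, fix $w\in\R$, put $\lambda=p_\infty^{(1)}$, and replace $v_n$ by $w$. Then $\J-p_\infty\cdot x_\infty$ changes by
\[
t_n\bigl[\ell(0,\zeta,w)-\ell(0,\zeta,v_n)-\lambda(w-v_n)\bigr]+O(t_n^2),
\]
and its partial derivatives in $v_0,\dots,v_{r-1}$ become $O(t_n)$. The correction that restores $x_\infty$ has size $O(t_n)$, so it contributes $O(t_n^2)$. The total change is nonnegative, which proves (4).
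\end{proof}

By \eqref{eq:super}, wherever $V$ is differentiable every minimizer satisfies
\begin{equation}\label{eq:grad}
\nabla V=(-p_0,p_\infty).
\end{equation}
By (3), $\nabla V$ is continuous on the set where it exists. This set has full measure by Rademacher's theorem.

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item A minimizer is regular if and only if its control converges.
\item Problem \eqref{P} has a solution if and only if some minimizer is regular.
\item Fix $\xi$ and $p_0$, and let $\zeta$ vary. The minimizers with these $\xi$ and $p_0$ have only countably many initial segments $(v_0,\dots,v_{N-1})$, and only countably many of these minimizers are regular.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:state} and \eqref{eq:EL}, $v_k$ solves
\begin{equation}\label{eq:step}
\ell_v(t,x+v\gamma(t),v)=p\cdot\gamma(t)/t
\end{equation}
with $(t,x,p)=(t_k,x_k,p_k)$.

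(1) A regular minimizer clearly has a convergent control. Conversely, let $v_k\to w$. Then $w$ is a well, so $\ell_{vv}(0,\zeta,w)>0$. Near $(0,\zeta,p_\infty)$, equation \eqref{eq:step} has a unique solution $v$ close to $w$, and it is analytic in $(t,x,p)$. Lemma~\ref{lem:an} therefore applies to $z_k=(x_k,p_k)$. It gives $y(t_k)=Y_{x(t_k)}(t_k)$ for large $k$, with $x(t)$ analytic.

(2) Set the control of a minimizer equal to $0$ from the index $N$ on, and make a correction. The resulting function agrees with a polynomial at all but finitely many lattice points, and its cost tends to $V$ as $N\to\infty$. So the infimum in \eqref{P} equals the minimum over admissible functions. A solution of \eqref{P} is thus a minimizer with a convergent control.

(3) By (H2), the left side of \eqref{eq:step} is a nonconstant analytic function of $v$. So each $(x_k,p_k)$ allows countably many values of $v_k$, and each value determines $(x_{k+1},p_{k+1})$. Cover the set where $\ell_{vv}(0,x,v)>0$ by countably many open products $B\times J$, with $J$ an interval, on each of which the left side of \eqref{eq:step} increases strictly in $v$ for all small $t$. A regular minimizer has $(x_k,v_k)$ in one such product for all $k\ge N$, for some large $N$. It is then determined by that product and by $v_0,\dots,v_{N-1}$.
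\end{proof}

Let $E$ be the set of data admitting a minimizer for which $\W(\zeta,p_\infty^{(1)})$ has at least two points.

\begin{lemma}\label{lem:ties}
Locally, the pairs $(x,\lambda)$ for which $\W(x,\lambda)$ has at least two points lie on finitely many analytic graphs $\lambda=h(x)$. The set $E$ is closed, and for data outside $E$ all minimizers are regular.
\end{lemma}

\begin{proof}
Suppose that $\W(x^0,\lambda^0)$ has $n$ points. By (H2), (H3) and the implicit function theorem, for nearby $(x,\lambda)$ the wells are among $n$ analytic critical points $w_1<\dots<w_n$ of $\ell(0,x,v)-\lambda v$. The critical values $g_i(x,\lambda)$ satisfy $\partial_\lambda g_i=-w_i$. So each equation $g_i=g_{i'}$, $i\ne i'$, defines an analytic graph. If $n=1$, all nearby pairs have a single well. Hence $E$ is closed by Lemma~\ref{lem:basic}(3). Outside $E$ the control converges by Lemma~\ref{lem:basic}(4).
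\end{proof}

In particular, if $m=1$ then all minimizers are regular, whatever the data.

\subsection{Calibrations}
\label{sub:cal}

A \emph{box} is a product of bounded open intervals. Two analytic functions on a box are either identical or, on a smaller box, nowhere equal. We use this whenever we shrink a box. For analytic functions, $O(t^j)$ means divisibility by $t^j$.

For $S(t,x)$ analytic near $\{0\}\times U$, where $U\subset\R^r$ is a box, put
\[
\ell^S(t,x,v)=\ell(t,x,v)-\frac{S(qt,x)-S(t,x-v\gamma(t))}{t}.
\]
This function is analytic across $t=0$, and $\ell^S(0,x,\cdot)-\ell(0,x,\cdot)$ is affine. Along a trajectory, the subtracted term is a constant multiple of the $D$-derivative of $S$. It telescopes:
\begin{equation}\label{eq:tele}
\sum_{k\ge n}t_k\ell[k]=S(0,x_\infty)-S(t_n,x_n)+\sum_{k\ge n}t_k\ell^S[k].
\end{equation}

\begin{definition}
A \emph{calibration with $\nu$ sheets} consists of analytic functions $S$ and $w_1<\dots<w_\nu$ on a set $(-\tau,\tau)\times U$, with $\nu\ge1$ and the following property. Whenever $0<t<\tau$, $x\in U$ and $x-v\gamma(t)\in U$, we have $\ell^S(t,x,v)\ge0$, with equality if and only if $v=w_i(t,x)$ for some $i$.
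\end{definition}

The numbers $w_i(0,x)$ are wells for a common slope $\lambda$, so $\nu\le m$.

We need two formulas. Suppose first that $j\ge0$ and $T=T_0(x)+t^{j+1}T_1(t,x)$, where $T_0$ does not depend on the first $\min(j,r)$ coordinates. Taylor's formula gives
\begin{equation}\label{eq:gauge}
\ell^{S+T}=\ell^S+t^j\bigl[(1-q^{j+1})T_1(0,x)-v\,\partial_{j+1}T_0(x)\bigr]+O(t^{j+1}),
\end{equation}
with the convention that $\partial_{j+1}=0$ for $j\ge r$.

Suppose next that $\ell^S(0,x,\cdot)\ge0$ and that it vanishes at an analytic function $w(x)$. We call $w$ a \emph{branch}. By (H3) it continues to an analytic strict local minimum point $w(t,x)$ of $\ell^S(t,x,\cdot)$. Let $e(t,x)=O(t)$ be the value there. If we add $t^jg(x,v)+O(t^{j+1})$ to $\ell^S$, where $j\ge1$, then
\begin{equation}\label{eq:value}
e\ \text{ changes by }\ t^jg(x,w(x))+O(t^{j+1}).
\end{equation}
Indeed, the change lies between the values of the perturbation at the old and the new minimum point, and both points are $w(x)+O(t)$.

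A control \emph{follows} the branch at step $k$ if $v_k=w(t_k,x_k+v_k\gamma(t_k))$. For small $t_k$ and $x_k$ in a compact subset of $U$, this equation has a unique solution by the contraction principle.

\begin{lemma}\label{lem:HJ}
Let $w$ be a branch whose value is $e=O(t^j)$, $j\ge1$. On a smaller box there is an analytic function $T=O(t^{j+1})$ such that the value of $w$ for $\ell^{S+T}$ vanishes identically.
\end{lemma}

\begin{proof}
Fix $x^0\in U$. Let $(t,x)$ be complex and near $(0,x^0)$, and let $\bv$ be uniformly close to the constant $w(x^0)$. Put $s_k=q^kt$, $x_0=x$, $x_{k+1}=x_k+v_k\gamma(s_k)$, and
\[
K(t,x,\bv)=\sum_{k\ge0}s_k\,\ell^S[k],
\]
where $[k]$ now means evaluation at $(s_k,x_{k+1},v_k)$. Stationarity in $\bv$ reads
\begin{equation}\label{eq:stat}
\ell^S_v[k]+\frac{\gamma(s_k)}{s_k}\cdot\sum_{i\ge k}s_i\,\ell^S_x[i]=0,\qquad k\ge0.
\end{equation}
The left side is a holomorphic map into the Banach space of bounded sequences. At $t=0$ it reduces to $(\ell^S_v(0,x,v_k))_k$. By (H3) and the implicit function theorem, \eqref{eq:stat} has a locally unique holomorphic solution $\bv(t,x)$, which is real for real $(t,x)$. Put $T(t,x)=-K(t,x,\bv(t,x))$. Then $T=O(t^2)$.

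By uniqueness, the shifted sequence $(v_{k+1})$ is $\bv(qt,x_1)$. Hence $T(t,x)=T(qt,x_1)-t\,\ell^S[0]$, that is, $\ell^{S+T}(t,x_1,v_0)=0$. By stationarity, $\nabla_xT(t,x)=-\sum_{i\ge0}s_i\ell^S_x[i]$. So \eqref{eq:stat} with $k=0$ says that $\ell^{S+T}_v(t,x_1,v_0)=0$. Since $x\mapsto x_1$ is a local diffeomorphism, the new value of the branch vanishes identically. If $T$ were not $O(t^{j+1})$, then \eqref{eq:gauge} and \eqref{eq:value} would give this value a nonzero term of order less than $j$.
\end{proof}

\subsection{The generic regularity theorem}
\label{sub:main}

\begin{theorem}[Generic regularity]\label{thm:main}
Assume \textup{(H1)--(H3)} and $a=\omega_0$. If $L$ is not generically regular on $[a,b]$, then it has a calibration whose number $\nu\le m$ of sheets satisfies
\[
\nu\,q^{r(r+1)/2}\ge1 .
\]
In particular, $L$ is generically regular if $mq^{r(r+1)/2}<1$, and also if it has no calibration with two or more sheets.
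\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ties}, the set $E$ has nonempty interior. Derivatives $\partial_jV$ will be taken with respect to $\zeta$.

We use the following \emph{selection principle}. Suppose that, at all points of a box where $V$ is differentiable, $\partial_jV$ equals one of finitely many analytic functions of $\zeta$. Then it equals a single one of them almost everywhere on a smaller box. To see this, shrink the box until the distinct functions are nowhere equal, and use the continuity of $\nabla V$ on its domain.

For $j\ge1$, we say that $(\mathrm{C}_j)$ holds if there are boxes $U'$, $U$ and a function $S$, analytic near $\{0\}\times U$, with the following three properties.
\begin{enumerate}
\item[(a)] On $U'\times U$, the function $\widetilde V(\xi,\zeta)=V(\xi,\zeta)-S(0,\zeta)$ does not depend on the first $\min(j,r)$ coordinates of $\zeta$.
\item[(b)] For $x\in U$ we have $\ell^S(0,x,\cdot)\ge0$, and its zeros are finitely many distinct branches $w_i(x)$. For every minimizer with data in $U'\times U$, the limit points of the control are among the $w_i(\zeta)$.
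\item[(c)] The value $e_i$ of each branch is either $O(t^j)$, in which case the branch is called \emph{active}, or of the form $t^{l}g(t,x)$ with $l<j$ and $g(0,x)>0$. At least one branch is active.
\end{enumerate}

\emph{Step 1: $(\mathrm{C}_1)$ holds.} Choose an interior point of $E$ at which $V$ is differentiable. By \eqref{eq:grad} and Lemma~\ref{lem:ties}, at nearby points of differentiability $\partial_1V$ equals one of finitely many analytic functions of $\zeta$. By selection, $\partial_1V=h(\zeta)$ almost everywhere on a box $U'\times U$. As $V$ is Lipschitz and $h$ is continuous, this partial derivative exists and equals $h$ everywhere on the box. By \eqref{eq:super}, every minimizer with data in the box has $p_\infty^{(1)}=h(\zeta)$.

Shrink $U$ so that the critical values $g_i(x,h(x))$ from the proof of Lemma~\ref{lem:ties} are pairwise identical or nowhere equal. Their minimum $F$ is then analytic. Let $H$ be analytic with $\partial_1H=h$, and put $S=H-tF/(1-q)$. By \eqref{eq:gauge},
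\[
\ell^S(0,x,v)=\ell(0,x,v)-h(x)v-F(x).
\]
With Lemma~\ref{lem:basic}(4), this gives $(\mathrm{C}_1)$, all branches being active. Later changes of $S$ will not alter $\ell^S(0,\cdot,\cdot)$, so (b) will persist.

We record a comparison inequality. Let $\bv$ be a minimizer with data $(\xi,\zeta)\in U'\times U$. For large $n$, let $\bv'$ agree with $\bv$ for $k<n$ and follow a fixed branch $w_i$ for $k\ge n$. Denote its states by $x_k'$ and their limit by $\zeta'$. From $V(\xi,\zeta')\le\J(\xi,\bv')$ and \eqref{eq:tele} we obtain
\begin{equation}\label{eq:comp}
\widetilde V(\xi,\zeta')-\widetilde V(\xi,\zeta)\le\sum_{k\ge n}t_k\bigl(e_i(t_k,x'_{k+1})-\ell^S[k]\bigr),
\end{equation}
where $[k]$ refers to $\bv$.

\emph{Step 2: $(\mathrm{C}_j)$ implies $(\mathrm{C}_{j+1})$.} For active $i$, write $e_i=t^jf_i(x)+O(t^{j+1})$. Suppose first that $j<r$. Let $(\xi,\zeta)\in U'\times U$ be a point of differentiability of $V$, and put
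\[
P=\partial_{j+1}\widetilde V(\xi,\zeta),\qquad G_i=f_i(\zeta)-Pw_i(\zeta)\quad(i\text{ active}).
\]
Let $i_*$ minimize $G_i$. Take a minimizer, and for large $k$ let $i_k$ be the index of the point $w_i(\zeta)$ nearest to $v_k$. We claim that, for large $k$, the branch $i_k$ is active and $G_{i_k}=G_{i_*}$.

Apply \eqref{eq:comp} with $i=i_*$. We have $\zeta'-\zeta=\sum_{k\ge n}(v'_k-v_k)\gamma(t_k)$. By (a), the first $j$ coordinates of this vector do not affect $\widetilde V$. The next one is $O(t_n^{j+1})$, and the others are $O(t_n^{j+2})$. So the left side of \eqref{eq:comp} equals
\[
P\sum_{k\ge n}t_k^{j+1}(v_k'-v_k)+o(t_n^{j+1}).
\]
Uniformly in $k\ge n$, we have $v'_k\to w_{i_*}(\zeta)$ and $t_k^{-j}e_{i_*}(t_k,x'_{k+1})\to f_{i_*}(\zeta)$ as $n\to\infty$. With $\Gamma_k=t_k^{-j}\ell^S[k]-Pv_k$, inequality \eqref{eq:comp} becomes
\begin{equation}\label{eq:key}
\sum_{k\ge n}t_k^{j+1}(\Gamma_k-G_{i_*})\le o(t_n^{j+1}).
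\end{equation}
By (b) and local convexity, $\ell^S[k]\ge e_{i_k}(t_k,x_{k+1})$ for large $k$. Hence $\Gamma_k\ge G_{i_k}-o(1)$ when $i_k$ is active, while $\Gamma_k\to+\infty$ along indices with $i_k$ inactive. In particular $\Gamma_k-G_{i_*}\ge-o(1)$. Keeping the first term of \eqref{eq:key}, we get $\Gamma_n-G_{i_*}\le o(1)$. This proves the claim.

We now show that the minimum of the $G_i$ is attained at least twice. Consider a short segment through $(\xi,\zeta)$ in the direction of $\zeta^{(1)}$. By (a), $\widetilde V$ is differentiable at all its points, with the same gradient. So $P$ is constant on the segment, and by \eqref{eq:grad} so is $p_0$. If $i_*$ were the only minimizing index at $\zeta$, the same would hold at nearby points of the segment. By the claim, the minimizers for all these data would have convergent controls. We would then have uncountably many regular minimizers with the same $\xi$ and $p_0$, contrary to Lemma~\ref{lem:reg}(3). Therefore
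\[
P=\frac{f_i(\zeta)-f_{i'}(\zeta)}{w_i(\zeta)-w_{i'}(\zeta)}
\]
for two distinct active indices $i$ and $i'$.

By selection, $\partial_{j+1}\widetilde V=h(\zeta)$ almost everywhere on a smaller box, with $h$ analytic. By (a), $h$ does not depend on the first $j$ coordinates. Choose an analytic $H$, independent of these coordinates, with $\partial_{j+1}H=h$, and replace $S$ by $S+H$. Now (a) holds for $j+1$. By \eqref{eq:gauge} and \eqref{eq:value}, property (c) still holds for $j$, with $f_i$ replaced by $f_i-hw_i$. If $j\ge r$, then (a) holds for $j+1$ from the start and none of this is needed.

In either case, shrink $U$ so that the $f_i$ are pairwise identical or nowhere equal. Let $F$ be their minimum, and subtract $t^{j+1}F/(1-q^{j+1})$ from $S$. By \eqref{eq:gauge} and \eqref{eq:value}, $f_i$ becomes $f_i-F$. So $(\mathrm{C}_{j+1})$ holds, and the branches that remain active are those with $f_i\equiv F$.

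\emph{Step 3: construction of the calibration.} We have reached $(\mathrm{C}_j)$ with $j\ge r$. By Lemma~\ref{lem:HJ} we can make the value of one active branch vanish identically, while keeping $(\mathrm{C}_j)$. Suppose that the values of the active branches do not all vanish, and let $j'\ge j$ be their least order in $t$. Then $(\mathrm{C}_{j'})$ holds, and the corresponding $f_i$ are not all identical. So Step~2 gives $(\mathrm{C}_{j'+1})$ with fewer active branches. After finitely many repetitions, all active values vanish identically. Let $\nu$ be the number of active branches at that point.

Replace $U$ by a relatively compact box in it and take $\tau$ small. Let $0<t<\tau$ and $x,\,x-v\gamma(t)\in U$. For large $|v|$ we have $\ell^S\ge\theta(|v|)-C(1+|v|)>0$. For bounded $v$ away from the branches, $\ell^S>0$ by (b) and compactness. Near the branch $w_i$ we have $\ell^S\ge e_i$, with equality only at $w_i(t,x)$, and $e_i>0$ if the branch is inactive. Thus $S$ is a calibration, and its sheets are the $\nu$ active branches.

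\emph{Step 4: counting.} Now $\widetilde V$ depends on $\xi$ alone. Fix $\xi\in U'$ at which it is differentiable. By \eqref{eq:grad}, all minimizers from $\xi$ to points of $U$ have the same $p_0$. Applying \eqref{eq:comp} to a sheet gives $\sum_{k\ge n}t_k\ell^S[k]\le0$ for large $n$. So each of these minimizers follows one of the sheets at every sufficiently late step.

Fix a large $N$ and an initial segment $(v_0,\dots,v_{N-1})$. Let $A$ be the set of $\zeta\in U$ reached by a minimizer that has this segment and that stays in $U$ and follows sheets for $k\ge N$. By Lemma~\ref{lem:reg}(3), countably many such sets $A$ cover $U$. For $n\ge N$, the state $x_n$ takes at most $\nu^{n-N}$ values, and
\[
|\zeta^{(j)}-x_n^{(j)}|\le Ct_n^j,\qquad 1\le j\le r .
\]
Hence $A$ has outer measure at most $C(\nu\Delta)^n$ for every $n\ge N$. Since $U$ is not a null set, $\nu\Delta\ge1$.
\end{proof}

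\subsection{A converse}
\label{sub:conv}

\begin{lemma}\label{lem:filter}
Let $\nu\ge2$, and suppose that
\begin{equation}\label{eq:large}
1-q<\frac{\nu-1}{2\nu r^2}\qquad\text{or}\qquad(\nu+1)\Delta>\prod_{j=1}^r(1+q^j).
\end{equation}
Then there is a real sequence $(c_i)_{i\ge1}$ with $\sum|c_i|<\nu$ and $\sum_ic_iq^{ij}=1$ for $1\le j\le r$.
\end{lemma}

\begin{proof}
In the second case, define $c_i$ by $1-\sum c_iz^i=\prod_{j=1}^r(1-q^{-j}z)$. Then $\sum|c_i|=\prod_j(1+q^{-j})-1<\nu$.

In the first case, let $Q$ be a polynomial of degree at most $r$ with $Q(0)=0$. Markov's inequality \cite{BE} states that $\|Q'\|\le2r^2\|Q\|$ in the supremum norm of $[0,1]$. Hence
\[
\|Q\|\le\sup_{i\ge1}|Q(q^i)|+2r^2(1-q)\|Q\|.
\]
So the functional $(Q(q^i))_{i\ge1}\mapsto Q(1)$ has norm less than $\nu$ on a subspace of the space of null sequences. By the Hahn--Banach theorem, it is represented by a summable sequence $(c_i)$ of the same norm.
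\end{proof}

\begin{theorem}\label{thm:conv}
Assume \textup{(H1)--(H3)} and $a=\omega_0$. Suppose that $L$ has a calibration, that $\nu\ge2$ of its sheets take values in arithmetic progression at some point $(0,x^0)$, and that \eqref{eq:large} holds. If $b-a$ is small enough, there are nonempty open sets $\mathcal{A},\mathcal{B}\subset\R^r$ with the following property. For each $\beta\in\mathcal{B}$ and all but countably many $\alpha\in\mathcal{A}$, no minimizer is regular and \eqref{P} has no solution.
\end{theorem}

\begin{proof}
Write the progression as $\bar w+(2i-\nu-1)\rho$, $1\le i\le\nu$, with $\rho>0$. Take $(c_i)$ from Lemma~\ref{lem:filter}, and choose $\delta>0$ with
\[
\delta+(\rho+\delta)\sum|c_i|\le\nu\rho .
\]
Let $b$ be small and $\xi$ close to $x^0$. A trajectory that follows these sheets, in any order, stays within $O(b)$ of $\xi$. Each of its values $v_k$ is within $\delta$ of the corresponding term of the progression.

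Let $(a_k)$ be any sequence with $|a_k-\bar w|\le\delta$. We choose the sheets greedily, as in \cite{DJK,Gun}. Given $\varepsilon_0,\dots,\varepsilon_{k-1}$, put
\[
d_k=a_k+\sum_{i=1}^kc_i\varepsilon_{k-i}.
\]
Follow the sheet whose term of the progression is nearest to $d_k$, and put $\varepsilon_k=d_k-v_k$. By induction, $|d_k-\bar w|\le\nu\rho$ and $|\varepsilon_k|\le\rho+\delta$. The series
\[
\sum_k(a_k-v_k)z^k=\Bigl(1-\sum_ic_iz^i\Bigr)\sum_k\varepsilon_kz^k
\]
vanishes at $z=q,\dots,q^r$. Therefore $\zeta-\xi=\sum a_k\gamma(t_k)$. As $(a_k)$ varies, these vectors fill a set with nonempty interior that does not depend on $\xi$. So there is an open product set of data that can all be joined along the sheets.

For such data $V\le Cb$, and \eqref{eq:coer} shows that every minimizer has $\|\bv\|=O(b)$. Its states thus remain in $U$. By \eqref{eq:tele} with $n=0$, it follows a sheet of the calibration at every step. If it is regular, this sheet is eventually always the same. For fixed $\xi$ there are only countably many such trajectories. Lemma~\ref{lem:reg}(2) completes the proof.
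\end{proof}

Any two numbers form an arithmetic progression. Theorems~\ref{thm:main} and~\ref{thm:conv} therefore give an exact criterion.

\begin{corollary}\label{cor:iff}
Assume \textup{(H1)--(H3)} and $a=\omega_0$. Let $1-q<1/(4r^2)$, or let $r=1$ and $q>1/2$. Then $L$ is generically regular on $[a,b']$ for every $b'\in(a,b]$ if and only if it has no calibration with two or more sheets.
\end{corollary}

\begin{remark}\label{rem:sharp}
The constant in \eqref{eq:crit} is optimal for every $r$. The Lagrangian $W_m(v)=\prod_{i=1}^m(v-i)^2$ satisfies (H1)--(H3). Indeed, for $\lambda\ne0$ its wells lie outside $[1,m]$, on a half-line where $W_m''>0$. The function $S=0$ calibrates it with $m$ equally spaced sheets. Take $m=\lceil\Delta^{-1}\prod_j(1+q^j)\rceil$. Then Theorem~\ref{thm:conv} applies, while $m\Delta\to1$ as $q\to0$.
\end{remark}

\subsection{The effect of a load}
\label{sub:load}

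\begin{lemma}\label{lem:rigid}
Let $\Phi(t,u_0)$ be analytic near $[0,b]\times\R$. Suppose that $L$ and $L+\Phi$ have calibrations $S$ and $\widetilde S$ on the same box, and that two sheets of $S$ coincide at $t=0$ with two sheets of $\widetilde S$. Then $\Phi$ does not depend on $u_0$. If $\Phi=0$, then $\widetilde S-S$ is constant.
\end{lemma}

\begin{proof}
In our coordinates $u_0=Y_x(q^rt)$. Let $\tilde\ell$ correspond to $L+\Phi$, and put
\[
R(t,x)=\sum_{k\ge0}q^kt\,\Phi\bigl(q^kt,Y_x(q^{k+r}t)\bigr),\qquad
\Psi=\frac{R(t,x)-R(t,x-v\gamma(t))}{t}.
\]
Since $R(t,x)-R(qt,x)=t\,\Phi(t,Y_x(q^rt))$, we have $\tilde\ell^{\widetilde S}=\ell^{S+T}+\Psi$ with $T=\widetilde S-S+R$.

Suppose that $\Phi_{u_0}=t^l\varphi(u_0)+O(t^{l+1})$ with $\varphi\not\equiv0$. By \eqref{eq:Y}, $Y_{\gamma(t)}(q^{k+r}t)=\eta_kt^r$, where the $\eta_k$ are bounded, nonzero and of one sign. Hence
\[
\Psi=t^ng(x)v+O(t^{n+1}),\qquad n=r+l,\qquad g(x)=\varphi(Y_x(0))\sum_kq^{k(l+1)}\eta_k\not\equiv0 .
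\]

We show by induction on $j\le n$ that $T$ has the form required in \eqref{eq:gauge}. For $j=0$ there is nothing to prove. If it holds for $j$, then $\tilde\ell^{\widetilde S}-\ell^S=O(t^j)$, and the coefficient of $t^j$ is affine in $v$. This coefficient vanishes on both common sheets at $t=0$: directly if $j=0$, and by \eqref{eq:value} if $j\ge1$. So it vanishes identically. For $j<n$ this gives $T_1(0,\cdot)=0$ and $\partial_{j+1}T_0=0$, which is the assertion for $j+1$. For $j=n\ge r$ it gives $g\equiv0$, a contradiction.

If $\Phi=0$, then $\Psi=0$ and the induction continues for all $j$. It shows that $T$ is constant.
\end{proof}

\begin{theorem}\label{thm:load}
Assume \textup{(H1)--(H3)} and $a=\omega_0$, and let $q\in(0,1)$ be arbitrary.
\begin{enumerate}
\item If $f\not\equiv0$ is analytic on $[a,b]$, then $L-\mu f(t)u_0$ is generically regular on $[a,b]$ for all but countably many $\mu\in\R$.
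\item Let $L=W(v)+\Phi(t,u_0)$, and let $\W_\lambda$ be the set of global minimum points of $W(v)-\lambda v$. Then $L$ fails to be generically regular on $[a,b]$ if and only if $\Phi$ does not depend on $u_0$ and, for some $\lambda$, the self-affine set
\[
A_\lambda=\Bigl\{\sum_{k\ge0}w_k\,(q^k,q^{2k},\dots,q^{rk}):\ w_k\in\W_\lambda\Bigr\}
\]
has nonempty interior.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $J_1<J_2$ be disjoint intervals on which $\ell_{vv}(0,x,\cdot)>0$. Wells for a smaller slope lie to the left of, or coincide with, wells for a larger slope. So at most one slope has wells in both intervals, and it has exactly one in each.

(1) Adding the load preserves (H1)--(H3) and does not change the wells. Suppose that uncountably many $\mu$ are exceptional. For each of them, Theorem~\ref{thm:main} gives a calibration with at least two sheets. Choose a rational box $U$ in its domain and rational intervals $J_1<J_2$ that contain two sheets at $t=0$, with $\ell_{vv}(0,\cdot,\cdot)>0$ on $U\times(J_1\cup J_2)$. Two different values of $\mu$ share the same choices. Their two sheets then coincide at $t=0$, which contradicts Lemma~\ref{lem:rigid}.

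(2) Suppose that $L$ is not generically regular. By the first paragraph, two sheets of the calibration from Theorem~\ref{thm:main} are locally constant at $t=0$, with values in some $\W_\lambda$. The function
\[
S_0=\lambda x^{(1)}-\frac{t}{1-q}\min_v\bigl(W(v)-\lambda v\bigr)
\]
calibrates $W$, and its sheets are the constants in $\W_\lambda$. By Lemma~\ref{lem:rigid}, $\Phi$ does not depend on $u_0$. It then only adds a constant to $\mathcal{L}$, so we may take $\Phi=0$. By the same lemma, the calibration is now $S_0$ plus a constant, for some $\lambda$. Step~4 of the proof of Theorem~\ref{thm:main} covers a box by countably many invertible affine images of the compact set $A_\lambda$. By Baire's theorem, $A_\lambda$ has nonempty interior.

Conversely, let $\Phi=0$ and let $\zeta-\xi\in\operatorname{diag}(b,\dots,b^r)A_\lambda$. By \eqref{eq:tele} for $S_0$, the minimizers have all their control values in $\W_\lambda$. The regular ones have eventually constant controls, and so account for only countably many values of $\zeta-\xi$.
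\end{proof}

\subsection{An interior fixed point}
\label{sub:int}

\begin{theorem}\label{thm:int}
Assume \textup{(H1)--(H3)} and $a<\omega_0<b$. Assume also that $L_u/L_v\to0$ as $|v|\to\infty$, for each fixed $(t,u)$. If $m^2q<1$, then minimizers exist for all data, and they are all regular outside a closed set of data of measure zero.
\end{theorem}

\begin{proof}
There are now two trajectories, on $t_k^-=q^ka$ and $t_k^+=q^kb$. Their initial states $\xi^\pm$ are given, their cost is the sum of $|t_k^\pm|\,\ell[k]$ over both sides, and the constraint is $x_\infty^+=x_\infty^-$. The proof of Lemma~\ref{lem:basic} applies, with corrections made on one side. It gives existence, bounded controls and compactness. If $p_\infty$ is the multiplier of the constraint, it also gives \eqref{eq:EL} and statement (4) on both sides, with signed $t_k^\pm$ and the same $p_\infty$.

Thus $z_k^\pm=(x_k^\pm,p_k^\pm)$ have a common limit $z_\infty$. If there is only one well at $z_\infty$, Lemma~\ref{lem:an} gives the same analytic function on both sides, and the minimizer is regular. As in Lemma~\ref{lem:ties}, the set $E$ of data for which some minimizer has several wells at $z_\infty$ is closed. It remains to prove that $E$ is null.

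Cover $\R^{2r}$ by countably many small balls $B$. For a minimizer with $z_\infty\in B$ and for large $k$, the value $v_k^\pm$ is one of at most $m$ analytic solutions of \eqref{eq:step}. Hence, for some $N$ and on each side,
\[
z_{k+1}=z_k+t_kG_{i_k}(t_k,z_k)\qquad(k\ge N),
\]
where $z_k$ stays near $B$ and $G_1,\dots,G_m$ are bounded Lipschitz maps depending only on $B$. Fix $B$ and a large $N$. If two such sequences have the same indices $i_k$ for $N\le k<n$, then summing from infinity gives
\[
|z_N-z_N'|\le2|z_\infty-z'_\infty|+Cq^n .
\]
When there are several wells, Lemma~\ref{lem:ties} places $z_\infty$ on one of finitely many analytic hypersurfaces. So the set $Q$ of the resulting pairs $(z_N^-,z_N^+)$ is covered by $Cm^{2n}q^{-(2r-1)n}$ sets of diameter at most $Cq^n$. Since $m^2q<1$, its Hausdorff measure $\mathcal{H}^{2r}(Q)$ is zero.

Let $\mathcal{M}$ be the real analytic set of all solutions of \eqref{eq:state} and \eqref{eq:EL} for $k<N$, on both sides. Given $z_{k+1}$, the value $v_k$ solves
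\[
t_k\bigl(\ell_v+\gamma(t_k)\cdot\ell_x\bigr)(t_k,x_{k+1},v)=p_{k+1}\cdot\gamma(t_k).
\]
By our additional assumption, the left side is not constant in $v$. So the projection $\Pi$ of $\mathcal{M}$ to $(z_N^-,z_N^+)$ has countable fibres.

A real analytic set is a countable union of connected analytic manifolds \cite{BiM}. On each of them, the constant rank theorem shows that $\Pi$ is an immersion outside a proper analytic subset. By induction on the dimension, $\mathcal{M}$ is a countable union of pieces on which $\Pi$ is bi-Lipschitz. Therefore $\mathcal{H}^{2r}(\Pi^{-1}Q)=0$, and the corresponding data $(\xi^-,\xi^+)$ form a null set in $\R^{2r}$. Countably many such sets cover $E$.
\end{proof}

\begin{remark}
For $r=1$ the condition $m^2q<1$ is sharp. Take $L=W_m$ with $m\ge2$, $q=m^{-2}$ and $\omega_0-a=(b-\omega_0)/m$. Then $\beta_0-\alpha_0$ is a fixed multiple of $\sum_k(v_k^++v_k^-/m)m^{-2k}$. With $v_k^\pm\in\{1,\dots,m\}$, these sums fill an interval. Only countably many of them come from regular minimizers. Since $mq<1$ here, \eqref{eq:crit} is not sufficient when $\omega_0$ is interior.
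\end{remark}

\subsection{An Example}
\label{sub:example}

Consider the beam \eqref{eq:beam} with $W(v)=(v^2-1)^2$, an analytic load $f$, and $\omega_0$ an end-point. Hypotheses (H1)--(H3) hold with $m=2$. If $f\not\equiv0$, the problem is generically regular for all $q$ and $r$, by Theorem~\ref{thm:load}(2). If $f\equiv0$, the same theorem shows that the answer does not depend on the length of the interval. By Theorems~\ref{thm:main} and~\ref{thm:conv}, the problem is then generically regular when
\[
1-q\ge\frac{2\log2}{r(r+1)},
\]
and it is not when $1-q<1/(4r^2)$. The change thus takes place on the scale $1-q\asymp r^{-2}$. For $r=1$ it occurs exactly at $q=1/2$, because the set of sums $\sum\pm q^k$ is an interval for $q\ge1/2$ and is null otherwise.

Now take $r=1$, $f\equiv0$, $q=\omega=1/2$ and $[a,b]=[-1,1]$, so that $\omega_0=1$. Then
\[
y(1)-y(-1)=\sum_{k\ge0}2^{-k}D[y](\sigma^k(-1)).
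\]
If $|\beta_0-\alpha_0|\le2$, the minimizers are given by the binary expansions of $\beta_0-\alpha_0$ with digits $\pm1$. For such data, \eqref{P} has a solution if and only if $\beta_0-\alpha_0$ is a dyadic rational.

The example of \cite{BMT} has these same parameters, with $W$ multiplied by $(y^\sigma+\frac12)^2$. That weight vanishes, so (H2) fails. The discontinuous minimizer found there equals $-t$ at all lattice points except $-1$ and $0$. It is therefore regular in our sense, and its jumps can be removed by interpolation. The oscillations described above cannot be removed in this way.

Two questions remain open. We do not know whether the open dense set in Theorem~\ref{thm:main} always has full measure. Nor do we know the sharp condition on $q$ for an interior fixed point when $r\ge2$.

\end{document}
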